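# The Limits of Voluntary Channel Reporting in Competitive Spectrum Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two selfish wireless systems share a band, and each knows only the channel gains at its own receiver. Each chooses between frequency division multiplexing (FDM) and full spread (FS). Noam, Leshem and Messer found a near equilibrium of this two-action game in which no instantaneous channel information is exchanged. This paper asks how much that silent equilibrium can be improved at high SNR if the users may first exchange unverifiable messages of any length, directly or through a trusted mediator.

We derive an upper bound that holds for every such protocol, and give a condition under which the silent equilibrium attains it. For Rayleigh fading with a common mean interference-to-signal ratio $\rho$, there is a sharp threshold at 0 dB. If $\rho\le1$, no protocol improves either user's pre-log, and no exact equilibrium of any protocol adds more than $o(1)$ bits to either average rate. If $\rho>1$, a mediated protocol with two-bit reports strictly improves the pre-log, but no protocol improves it by 2%. We also find the optimal pre-log when the mediator can measure the channels. It exceeds the silent one by an unbounded factor as $\rho\to0$.

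## I. Introduction

Independent systems in an unlicensed band follow a sharing rule only if it serves them. In the flat Gaussian interference game, mutual FS is a Nash equilibrium (NE), and its rates stay bounded as the power grows [2]. With private channel gains and a finite set of spectra, it was shown in [3] that FS is the only symmetric pure equilibrium for statistically identical users.

Noam, Leshem and Messer [1] obtained a better outcome in their Bayesian interference game (BIG). Each user is assigned half of the band, and retreats to it when its interference-to-signal ratio (ISR) exceeds a threshold. The resulting $\epsilon$-NE has rates that grow with $\log \mathrm{SNR}$. Its existence and uniqueness in Rayleigh fading were shown in [4], and estimation errors were studied in [5]. We call it the *silent point*.

At the silent point, one user often vacates half of the band while the other spreads over all of it. An exchange of channel state information (CSI) might prevent this, and [1] excludes such an exchange because of its overhead. A second obstacle is that selfish users can lie. Truthful reporting can be supported by repeated play and transfers [6], but the BIG has neither. What could a protocol achieve in the BIG if overhead were of no concern?

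Work in economics suggests conflicting answers. A player who always wants the opponent to cooperate has a reason to say whatever produces cooperation. This observation of Aumann [7] underlies the no-communication results of Baliga and Morris [8] for one-sided private information. With two-sided private information, however, Baliga and Sjöström [9] showed that cheap talk can almost eliminate the bad outcome of an arms race game, whose incentives resemble those of the BIG. A mediator can also help where direct talk fails [10]. These results do not determine the best equilibrium of the BIG with communication, and we know of no earlier bound on it.

This paper provides such a bound at high SNR, over all protocols and all $\epsilon$-equilibria with $\epsilon\to0$. The main idea is that a very small change in the opponent's FDM probability is worth a constant number of bits, so it acts as money. This allows an envelope argument of the kind used in auction theory [11].

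The bound shows that the silent point has the optimal pre-log in three settings:

- Rayleigh fading with equal mean ISRs of at most 0 dB;
- Rayleigh fading with any two mean ISRs between −6 dB and 0 dB;
- identically distributed Nakagami links with $1/2\le m\le2$.

In these settings the silent point is also optimal to within $o(1)$ bits, provided that $\epsilon\le(\ln \mathrm{SNR})^{-6}$. The 0 dB limit in the first setting is sharp. All results concern the one-shot game with the two actions of [1].

Section II defines the game with communication, and Section III derives its incentive constraints. Section IV contains the upper bound (Theorems 4 and 5), a protocol that improves on silence (Theorem 6), and the optimum with verified CSI. Section V applies these results to common fading models and establishes the threshold (Theorem 9). The proofs are in the Appendix.

## II. Problem Formulation

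### A. Notation and Definitions

Throughout, $\{i,j\}=\{1,2\}$. Let $\gamma$ be the ratio of transmit power to noise power, and let $\Lambda=\ln\gamma$. The *type* of user $i$ consists of its SNR and its interference-to-noise ratio:
$$T_i=(X_i,Y_i)=\gamma\,(|H_{ii}|^2,|H_{ij}|^2).$$
We work with the reciprocal ISR $W_i=X_i/Y_i$, which has distribution function $F_i$ and density $f_i$. A realized type is written $t=(x,y)$, and $w=x/y$ is its *ratio*.

**Assumption 1.** The four gains $|H_{iq}|^2$ are independent, and their laws do not depend on $\gamma$. Each has a positive density on $(0,\infty)$ and an integrable logarithm.

The payoffs are the rates of [1], multiplied by $2\ln2$:

| | opponent FDM | opponent FS |
|---|---|---|
| FDM | $U^{11}_t=\ln(1+x)$ | $U^{10}_t=\ln\left(1+\frac{2x}{2+y}\right)$ |
| FS | $U^{01}_t=\ln\left(1+\frac x2\right)+\ln\left(1+\frac{x}{2+2y}\right)$ | $U^{00}_t=2\ln\left(1+\frac{x}{2+y}\right)$ |

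Define
$$g_t=U_t^{11}-U_t^{01},\quad \ell_t=U_t^{00}-U_t^{10},\quad k_t=g_t+\ell_t,\quad L_t=U_t^{01}-U_t^{00}.$$
Thus $g_t$ is the gain from answering FDM with FDM, and $\ell_t$ is the loss from using FDM alone. Suppose that a user plays FDM with probability $\sigma$, its opponent does so with probability $A$, and both do so with probability $b$. The user's expected payoff is then
$$U^{00}_t+AL_t+bk_t-\sigma\ell_t. \tag{1}$$

The high-SNR counterparts of these quantities are
$$g(w)=\ln\frac4{2+w},\qquad \ell(w)=\ln\frac{(1+w)^2}{1+2w},\qquad k=g+\ell,\qquad \alpha=\frac\ell k,\qquad \kappa=\frac1k .$$
Differentiation gives
$$\ell'(w)=\frac{2w}{(1+w)(1+2w)},\qquad k'(w)=\frac{w-1}{(1+w)(1+2w)(2+w)}. \tag{2}$$
Hence $k$ has its minimum $\ln(16/9)>0.575$ at $w=1$, and $k(1/2)=k(2)=\ln(9/5)$. On $[0,2]$ the function $\alpha$ increases strictly from 0 to 1, with $\alpha(1)=1/2$.

**Lemma 1.**

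(a) For every type, $\ell_t,k_t,L_t>0$ and $g_t<\ln2$, and $g_t$ has the sign of $2-w$. If $w\le2$, then $\ell_t<1$ and $k_t<2$.

(b) If $x,y\ge1/\eta\ge1$, then, with absolute constants,
$$g_t=g(w)+O(\eta),\qquad \ell_t=\ell(w)+O(\eta),\qquad L_t=\ln\frac{x(2+w)}{4(1+w)^2}+O(\eta).$$
In particular, $L_t=\ln\min(x,y)+O(1)$.

*Proof:* See Appendix A.

### B. The BIG with Communication

**Definition 1.** A *protocol* is a message exchange that takes place after the users learn their types. It may use any number of rounds, private or shared randomness, and a mediator who follows a fixed rule. Messages are free, and every type can send the same messages. The randomness is independent of the types, and a user's type becomes known to others only through its messages. After the exchange, the users simultaneously choose FDM or FS.

A pair of measurable strategies is an *$\epsilon$-equilibrium* if no type can gain more than $\epsilon$ by changing its messages, its action, or both. For $\epsilon=0$, the outcomes are the communication equilibria of [12].

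**Definition 2.** A *voluntary scheme* specifies, for each large $\gamma$, a protocol and an $\epsilon(\gamma)$-equilibrium of it, where $\epsilon(\gamma)\to0$. We denote user $i$'s overall FDM probability by $a_i$ and its average rate in bits by $R_i$.

Since $0<L_t\le\ln(1+x)$, Lemma 1 and Assumption 1 give $L_{T_i}/\Lambda\to1$ in mean. The other terms of (1) have bounded means. Therefore
$$R_i=\frac{a_j}{2}\log_2\gamma+o(\log\gamma), \tag{3}$$
so a user's pre-log is half of its opponent's FDM probability.

**Definition 3.** A *silent point* is a solution of
$$a_i^*=F_i(w_i^*),\qquad \alpha(w_i^*)=a_j^*,\qquad w_i^*\in[0,2],\qquad i=1,2, \tag{4}$$
together with the profile in which user $i$ sends nothing and plays FDM exactly when $a_j^*k_t>\ell_t$. Its rates are denoted by $R_i^*$.

This is the $\epsilon$-NE of [1, Theorem 4], whose ISR threshold is $q(a)=1/\alpha^{-1}(a)$. It is a voluntary scheme with $a_i\to a_i^*$.

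## III. Incentive Constraints and Implicit Fees

Fix a protocol, an $\epsilon$-equilibrium with $\epsilon\le1$, and a user $i$. Let $\sigma(t)$, $A(t)$ and $b(t)$ be the probabilities in (1), conditioned on $T_i=t$. Define
$$\bar a=\sup_tA(t),\qquad \delta(t)=\bar a-A(t),\qquad \pi(t)=\delta(t)L_t .$$
Then $a_i=\mathrm E\,\sigma(T_i)$ and $\bar a=a_j+\mathrm E\,\delta(T_i)$.

We call $\pi(t)\ge0$ the *fee* of type $t$. It is the payoff that $t$ gives up by not sending the messages most likely to make the opponent retreat. Let
$$\Phi(t',t)=b(t')k_t-\sigma(t')\ell_t-\delta(t')L_t .$$

**Lemma 2.** For all types $t$ and $t'$,
$$\Phi(t,t)\ge\Phi(t',t)-\epsilon, \tag{5}$$
$$-\epsilon\le\Phi(t,t)\le\sigma(t)g_t-\pi(t). \tag{6}$$
In particular, $\pi(t)\le2$.

*Proof:* See Appendix B.

Adding the constraints (5) along a curve of types yields a single budget constraint.

**Lemma 3.** Let $0<h<1/4$, $\lambda\ge0$ and $\epsilon\le h^2$. Let $\xi(w)$, $w\in[h,2]$, be a measurable family of types, where $\xi(w)$ has ratio $w$ and both of its coordinates are at least $h^{-2}$. Assume that
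$$L_{\xi(w-h)}\le(1+\lambda h)L_{\xi(w)},\qquad 2h\le w\le2 .$$
Then, with $\sigma$ and $\pi$ evaluated at $\xi(w)$,
$$\int_{2h}^2\left[\sigma\alpha'+\pi(\kappa'-2\lambda)\right]dw\le\bar a+Ch, \tag{7}$$
where $C$ is an absolute constant.

*Proof:* See Appendix B.

For $w<1$ we have $\kappa'>0$, so a fee only uses up the budget in (7). For $w>1$ a fee relaxes the constraint, but (6) limits it to about $\sigma g$. Since $\alpha=1-g\kappa$, this suggests the weight
$$\omega(w)=\begin{cases}\alpha'(w), & 0<w\le1,\\[1mm] \alpha'(w)+g(w)\kappa'(w)=\dfrac1{(2+w)k(w)}, & 1\le w\le2.\end{cases} \tag{8}$$
This weight is positive and continuous, and it does not depend on the fading law.

## IV. Equilibrium Points of the BIG with Communication

### A. An Upper Bound for Every Protocol

**Theorem 4.** Under Assumption 1, let $(a_1,a_2)$ be a limit point, as $\gamma\to\infty$, of the FDM probabilities of a voluntary scheme. Then, for $i=1,2$ and every $s>0$,
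$$a_i\le s\,a_j+\int_0^2\big(f_i(w)-s\,\omega(w)\big)_+\,dw. \tag{9}$$

*Proof:* See Appendix C.

Intuitively, inducing types of ratio $w$ to play FDM costs $\omega(w)$ and yields $f_i(w)$, and the available budget is $a_j$. The budget is best spent on the ratios with the largest $f_i/\omega$. The next condition says that the silent point already spends it in this way.

**Definition 4.** A silent point has the *crossing property* if, for $i=1,2$, we have $0<w_i^*\le1$ and there is an $s_i>0$ such that
$$f_i>s_i\omega\ \text{ a.e. on }(0,w_i^*),\qquad f_i<s_i\omega\ \text{ a.e. on }(w_i^*,2).$$

**Theorem 5.** Under Assumption 1, suppose that a silent point has the crossing property.

(a) Every voluntary scheme satisfies $\limsup_{\gamma\to\infty}a_i\le a_i^*$ for $i=1,2$.

(b) Suppose in addition that all four links are Nakagami, with parameters at least $1/2$, and that $\epsilon(\gamma)\le(\ln\gamma)^{-6}$. Then
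$$\limsup_{\gamma\to\infty}\,(R_i-R_i^*)\le0,\qquad i=1,2.$$

*Proof:* See Appendix D.

The bounds hold for each user separately, so a protocol cannot even favor one user at the other's expense. The condition on $\epsilon$ in (b) admits all exact equilibria. For large $\gamma$ it also admits the silent point itself, so the bound is attained.

### B. A Protocol That Improves on Silence

The restriction $w_i^*\le1$ in Definition 4 reflects a real change in the game. If $F_1=F_2=F$, then every solution of (4) is symmetric, because $F\circ\alpha^{-1}$ is increasing. The best silent point then corresponds to the largest root $w^*$ of $F=\alpha$ in $[0,2]$.

**Theorem 6.** Under Assumption 1, let $F_1=F_2=F$ have a positive continuous density. Suppose that the best silent point has $a^*>1/2$, or equivalently $w^*>1$. Then there is a voluntary scheme in which $a_1$ and $a_2$ converge to a number $a>a^*$. In this scheme each user sends two bits to a mediator and receives one bit.

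*Proof:* See Appendix E.

Users near the threshold identify themselves, and if both do so, the mediator coordinates their actions by a coin toss. The idea of separating intermediate types from extreme ones comes from [9]. Here the mediator also charges for the service, by lowering the opponent's FDM probability by $O(1/\ln\gamma)$. The threshold then moves toward more FDM because $k'(w^*)>0$.

### C. Verified Channel Information

To isolate the effect of lying, consider a *referee* who measures both types and sends each user a private signal. The users still choose their own actions. This is the setting of Bayes correlated equilibrium [13]. The pooling used below is the standard device of Bayesian persuasion [14], which was applied to power allocation in [15].

**Proposition 7.** Under Assumption 1, let $P_j=F_j(2)$. For every $\gamma$, the maximum of $a_i$ over all signaling rules and their exact equilibria is
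$$\mathrm E\left[\min\left(1,P_jk_{T_i}/\ell_{T_i}\right)\mathbf 1\{W_i<2\}\right].$$
A single rule attains this maximum for both users. As $\gamma\to\infty$, the maximum tends to
$$a_i^{\rm ver}=\int_0^2\min\left(1,P_j/\alpha(w)\right)f_i(w)\,dw. \tag{10}$$

*Proof:* See Appendix F.

## V. Communication in Common Channel Models

Let $\rho_i=\mathrm EY_i/\mathrm EX_i$ be the mean ISR. In Rayleigh fading, $F_i(w)=\rho_iw/(1+\rho_iw)$.

**Proposition 8.** A silent point with the crossing property exists in each of the following cases, so both parts of Theorem 5 apply:

1. Rayleigh fading with $0<\rho_1=\rho_2\le1$;
2. Rayleigh fading with $\rho_1,\rho_2\in[1/4,1]$;
3. four identically distributed Nakagami links with $1/2\le m\le2$.

*Proof:* See Appendix G.

Case 2 includes every combination of the 0 dB and −6 dB users considered in [1, Fig. 3].

**Theorem 9.** Consider Rayleigh fading with $\rho_1=\rho_2=\rho$. Let $a^*$ be the FDM probability at the unique nonzero silent point. Let $a^{\rm vol}$ be the supremum of $\limsup_{\gamma\to\infty}a_1$ over all voluntary schemes. Then
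$$a^{\rm vol}=a^*\quad\text{if }\rho\le1,\qquad\qquad a^*<a^{\rm vol}\le a^*+0.009\quad\text{if }\rho>1.$$

*Proof:* See Appendix H.

For $\rho>1$ we have $a^*>1/2$, so by (3) the pre-log cannot be raised by 2%.

The following table compares the best limiting FDM probabilities in symmetric Rayleigh fading. With complete information, FDM occurs in equilibrium only if both ratios are at most 2, and mutual FDM is then an equilibrium. The last row follows from (10). The last column uses $\alpha(w)\sim w^2/\ln2$ as $w\to0$.

| Information | $\rho=1$ | $\rho\to0$ |
|---|---|---|
| Silent point [1] | $1/2$ | $\sim\rho^2\ln2$ |
| Best voluntary scheme | $1/2$ | $\sim\rho^2\ln2$ |
| Complete information | $4/9$ | $\sim4\rho^2$ |
| Best referee | $\ge11/18$ | $\sim\rho^{3/2}\sqrt{8\ln2}$ |

Thus one bit per user from a referee can beat every voluntary exchange by a factor of order $\rho^{-1/2}$.

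Theorem 4 also applies where the existence condition of [1] fails. Suppose that all links are Nakagami and both direct links have $m\ge2$. Then $f_i(w)=O(\rho_i^2w)$ on $(0,2)$ as $\rho_i\to0$, while $\omega(w)/w$ is bounded away from zero. Take $s=\sup f_i/\omega$ in (9). For small $\rho_1$ and $\rho_2$, both slopes are below 1 and both integrals vanish. Every voluntary scheme then has zero pre-log.

## VI. Conclusions

We bounded what selfish users can gain at high SNR by exchanging unverifiable CSI before playing the two-action BIG. For Rayleigh fading with equal mean ISRs, the results are as follows:

- Up to 0 dB, the silent point of [1] has the optimal pre-log among all voluntary schemes. No exact equilibrium of any protocol exceeds its rates by more than $o(1)$ bits.
- Above 0 dB, a mediator strictly improves the pre-log, but by less than 2%.
- In weak interference, verified CSI improves the pre-log by an unbounded factor.

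In this model, a designer who can afford overhead should spend it on measuring the channels, since asking the users achieves almost nothing. The exact optimum above 0 dB remains open, as does the problem with richer sets of spectra.

## Appendix

### A. Proof of Lemma 1

(a) We have $\ell_t=\ell(x/(2+y))$. This is positive, and it is at most $\ell(2)<1$ when $w\le2$. The inequality $L_t>0$ is strict midpoint convexity of $z\mapsto\ln(1+x/(2+z))$ on $[0,2y]$. Next,
$$e^{g_t}=\frac{4(1+x)(1+y)}{(2+x)(2+x+2y)}<2,$$
and the numerator minus the denominator equals $x(2y-x)$. Finally, with $u=x/(2+x+y)$ and $v=y/(2+x+y)$,
$$e^{k_t}=\frac{1-(u-v)^2}{(1-u^2)(1-v^2)}.$$
Here the numerator minus the denominator equals $uv(2-uv)>0$.

(b) For $c>0$ and $d\in\{1,2\}$, the term $\ln(1+cx/(d+y))$ differs from $\ln(1+cw)$ by at most $\ln(1+d/y)\le2\eta$. Likewise, $\ln(1+x/d)$ differs from $\ln(x/d)$ by at most $2\eta$. Substituting these in the payoff table gives the claims. ∎

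### B. Proof of Lemmas 2 and 3

*Lemma 2.* Type $t$ can follow the entire strategy of $t'$. The users' types are independent, so this produces the probabilities $\sigma(t')$, $A(t')$ and $b(t')$. By (1), the payoff is $U_t^{00}+\bar aL_t+\Phi(t',t)$, which proves (5).

Type $t$ can also send the messages of $t'$ and then always play FS. Hence $\Phi(t,t)\ge-\delta(t')L_t-\epsilon$ for every $t'$. Since $\inf\delta=0$, the left inequality of (6) follows. The right inequality follows from $b\le\sigma$ and $k_t>0$. ∎

*Lemma 3.* Let $V(w)=b-\sigma\alpha(w)-\pi\kappa(w)$, with $b,\sigma,\pi$ evaluated at $\xi(w)$. By Lemma 1(b),
$$k(w)V(w)=\Phi(\xi(w),\xi(w))+O(h^2).$$
Together with (6) and $b\le A\le\bar a$, this gives $-O(h^2)\le V\le\bar a$.

Apply (5) with $t=\xi(w-h)$ and $t'=\xi(w)$, and divide by $k(w-h)$. With $b,\sigma,\pi$ still evaluated at $\xi(w)$,
$$V(w-h)\ge b-\sigma\alpha(w-h)-(1+\lambda h)\pi\kappa(w-h)-O(h^2).$$
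The functions $\alpha$ and $\kappa$ are smooth on $[0,2]$, with $\kappa<2$, and $\pi\le2$. Therefore
$$V(w-h)-V(w)\ge h\left[\sigma\alpha'(w)+\pi(\kappa'(w)-2\lambda)\right]-O(h^2).$$
The integral of the left side over $[2h,2]$ is $\int_h^{2h}V-\int_{2-h}^2V\le h\bar a+O(h^3)$. Dividing by $h$ gives (7). ∎

### C. Proof of Theorem 4

We drop the index $i$ from $T$, $W$ and $f$, and set $h=\max(\sqrt\epsilon,\Lambda^{-1/4})\to0$. Using conditional quantiles, we may write $|H_{ij}|^2=\varphi(W,Q)$, where $Q$ is uniform and independent of $W$. Define
$$\xi_Q(w)=\begin{cases}\gamma\,\varphi(w,Q)\,(w,1), & \text{if } |\ln\varphi(w,Q)|\le\sqrt\Lambda,\\ \gamma\,(w,1), & \text{otherwise.}\end{cases}$$
Then $T=\xi_Q(W)$ with probability $1-o(1)$.

For large $\gamma$ and $w\in[h,2]$, both coordinates of $\xi_Q(w)$ exceed $h^{-2}$, and $L_{\xi_Q(w)}=\Lambda+O(\sqrt\Lambda)$. Lemma 3 therefore applies with $\lambda=O(\Lambda^{-1/2}/h)=o(1)$, uniformly in $Q$.

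By (6), $0\le\pi\le\sigma g(w)+O(h^2)$ along the curve. Using the lower bound where $\kappa'\ge0$ and the upper bound where $\kappa'<0$, we get $\sigma\alpha'+\pi\kappa'\ge\sigma\omega-O(h^2)$. Hence
$$\int_{2h}^2\sigma\omega\,dw\le\bar a+o(1).$$
Since $0\le\sigma\le1$, we have $\sigma f\le s\sigma\omega+(f-s\omega)_+$. Integrating over $w$ and averaging over $Q$ gives
$$\mathrm E\left[\sigma(T)\mathbf 1\{2h<W<2\}\right]\le s\bar a+\int_0^2(f-s\omega)_+\,dw+o(1).$$

The event $W\le2h$ has probability $o(1)$. On the event $W>2$ we have $g_T\to g(W)<0$, so (6) gives $\sigma(T)\le\epsilon/|g_T|\to0$. The left side is therefore $a_i+o(1)$. Finally, $\delta(T)\le\min(1,2/L_T)\to0$ almost surely, so $\bar a=a_j+o(1)$. ∎

### D. Proof of Theorem 5

(a) On $(0,w_i^*)$ we have $\omega=\alpha'$. The crossing property and (4) thus give
$$0<\int_0^2(f_i-s_i\omega)_+\,dw=a_i^*-s_ia_j^*. \tag{11}$$
It follows that $s_1s_2<1$. By (9), every limit point satisfies
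$$a_i-a_i^*\le s_i(a_j-a_j^*)\le s_1s_2(a_i-a_i^*),$$
so $a_i\le a_i^*$.

(b) We repeat the argument with error $o(1/\Lambda)$, keeping track of the slack. Fix $i$, drop it from $T,W,f,s$, and set $h=\Lambda^{-3}$, so that $\epsilon\le h^2$. Define
$$d(t)=\left|\sigma(t)-\mathbf 1\{w<w_i^*\}\right|,\qquad D_i=\mathrm E\left[d(T)+\pi(T)\right].$$
Steps 1 to 3 show that, for every fixed $B>0$,
$$a_i-a_i^*+\frac B\Lambda D_i\le s\,(\bar a-a_j^*)+o(1/\Lambda). \tag{12}$$

*Step 1: negligible types.* The gains $|H_{ii}|^2$ and $|H_{ij}|^2$ are independent gamma variables. Let $\nu_1,\nu_2$ be their rate parameters. Then $Q=\nu_1|H_{ii}|^2+\nu_2|H_{ij}|^2$ is a gamma variable independent of $W$, and $T=\xi_Q(W)$, where
$$\xi_Q(w)=\frac{\gamma Q}{\nu_1w+\nu_2}\,(w,1).$$
The shape parameters are at least $1/2$. Hence the events $Q<\gamma^{-1/4}$ and $\min(X_i,Y_i)<\sqrt\gamma$ have probability $O(\gamma^{-1/4})$. The event $W\in(0,2h)\cup(2,2+h)$ has probability $O(\sqrt h)=o(1/\Lambda)$.

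If $w\ge2+h$ and $x,y\ge\sqrt\gamma$, then Lemma 1(b) gives $g_t\le-h/8$ for large $\gamma$. By (6), $d=\sigma\le8h$ and $\pi\le h^2$. So in (12) it remains to treat $Q\ge\gamma^{-1/4}$ and $W\in[2h,2]$.

*Step 2: the budget on each curve.* Let $Q\ge\gamma^{-1/4}$, and let $\gamma$ be large. For $w\in[h,2]$, both coordinates of $\xi_Q(w)$ exceed $\sqrt\gamma$. Thus $L_{\xi_Q(w)}\ge\Lambda/3$, and
$$L_{\xi_Q(w)}=\ln(\gamma Q)+\ln w+\chi(w)+O(\gamma^{-1/2}),$$
where $\chi$ is a fixed smooth function on $[0,2]$. Since $\ln w$ is increasing, $L_{\xi_Q(w-h)}-L_{\xi_Q(w)}\le O(h)$. Lemma 3 therefore applies with $\lambda=O(1/\Lambda)$, uniformly in $Q$.

Put $\mu(w)=Bf(w)/\Lambda+2s\lambda$. Multiplying (7) by $s$ gives
$$\int_{2h}^2\Big[\sigma+\frac B\Lambda(d+\pi)\Big]f\,dw\le s\bar a+O(h)+\int_{2h}^2J\,dw, \tag{13}$$
where $J=\sigma(f-s\alpha')-s\pi\kappa'+\mu(d+\pi)$.

*Step 3: bounding $J$.* By the crossing property, almost everywhere,
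$$\sigma(f-s\omega)=(f-s\omega)_+-d\,|f-s\omega|.$$
For $w<1$ we use $\omega=\alpha'$, $d\le1$ and $\pi\le2$ to get
$$J\le(f-s\omega)_++(\mu-|f-s\omega|)_++2(\mu-s\kappa')_+ .$$
For $1<w<2$ we use $d=\sigma$, $\kappa'<0$, $\pi\le\sigma g+O(h^2)$ and $g<1$ to get
$$J\le(2\mu-|f-s\omega|)_++O(h^2).$$

Now $\Lambda\mu$ is bounded by a constant times $1+f$, and $\mu\to0$ pointwise. Also, $|f-s\omega|>0$ almost everywhere, and $\kappa'>0$ on $(0,1)$. At almost every $w$, each term containing $\mu$ therefore vanishes for large $\gamma$. By dominated convergence, the integrals of these terms are $o(1/\Lambda)$. Averaging (13) over $Q$ and using (11) and Step 1 proves (12).

*Step 4: combining the two users.* Outside an event of probability $O(\gamma^{-1/4})$ we have $L_T\ge\Lambda/3$. Hence
$$\Lambda(\bar a-a_j)=\Lambda\,\mathrm E\,\delta(T)\le3D_i+o(1). \tag{14}$$
Write $\zeta_i=\Lambda(a_i-a_i^*)$. Take $B=3s_i+5/s_j$ in (12), and use the corresponding inequality for user $j$. This gives
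$$\zeta_i+5D_i/s_j\le s_i\zeta_j+o(1),\qquad \zeta_j\le s_j\zeta_i+o(1).$$
Therefore $(1-s_1s_2)\zeta_j\le-5D_i+o(1)$, and so $\zeta_j\le-5D_i+o(1)$. By (14),
$$\Lambda(\bar a-a_j^*)\le-2D_i+o(1). \tag{15}$$

*Step 5: comparing rates.* User $i$'s mean payoff in excess of $\mathrm EU_T^{00}$ is $\bar a\,\mathrm EL_T+\mathrm E\Phi(T,T)$. For $w<w_i^*$ we have $\Phi(t,t)\le\bar ak_t-\ell_t+d(t)$, because $\ell_t<1$. For $w\ge w_i^*$, (6) gives $\Phi(t,t)\le d(t)$.

Let $K=\mathrm E\,(a_j^*k(W)-\ell(W))_+$. By (15) and bounded convergence, $\mathrm E\Phi(T,T)\le K+D_i+o(1)$. Since $\mathrm EL_T=(1+o(1))\Lambda$ and $D_i\le3$, (15) bounds the excess payoff by
$$a_j^*\,\mathrm EL_T+K-D_i+o(1).$$

Now consider the silent point. By Lemma 1 and $\alpha'(w_j^*)>0$, an opponent with $x,y\ge\sqrt\gamma$ follows the rule "FDM exactly when $w<w_j^*$" unless $|w-w_j^*|=O(\gamma^{-1/2})$. Its FDM probability is thus $a_j^*+O(\gamma^{-1/4})$. By Lemma 1(a), the silent point has $\epsilon=O(\gamma^{-1/4})$, and its excess payoff is $a_j^*\,\mathrm EL_T+K+o(1)$. Since $D_i\ge0$, part (b) follows. ∎

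### E. Proof of Theorem 6

*Thresholds.* We have $F(2)<1=\alpha(2)$. Hence $w^*<2$, and $F<\alpha$ on $(w^*,2]$. Fix $\bar w\in(w^*,2)$ and a small $c>0$. For $w_0\in[w^*,\bar w]$, define $w_\pm\in(0,2)$ by $F(w_\pm)=F(w_0)\pm c$, and let
$$\Psi(w_0)=k(w_0)\big(F(w_0)-\alpha(w_0)\big)+c\,\big[\ell(w_0)-\ell(w_-)+g(w_+)-g(w_0)\big].$$
As $c\to0$,
$$\Psi(w^*)=c^2\,\frac{k'(w^*)}{f(w^*)}+o(c^2),$$
which is positive by (2), whereas $\Psi(\bar w)$ has a negative limit. Fix $c$ so that both signs hold, and take a root $w_0\in(w^*,\bar w)$ of $\Psi$. Put $a=F(w_0)>a^*$.

*Messages.* The four messages have the following nominal parameters.

| message $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sigma_r$ | $1$ | $1-c$ | $c$ | $0$ |
| $b_r$ | $a$ | $a$ | $c$ | $0$ |
| $\pi_r$ | $0$ | $c\,\ell(w_-)$ | $c\,g(w_+)$ | $0$ |

Type $t$ sends the message that maximizes
$$b_rk_t-\sigma_r\ell_t-\pi_rL_t/\Lambda, \tag{16}$$
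with ties resolved in favor of the largest $r$. It then obeys the mediator.

For fixed channel gains, (16) converges to $V_r(w)=b_rk(w)-\sigma_r\ell(w)-\pi_r$. The successive differences are
$$\begin{aligned}V_2-V_1&=c\,(\ell-\ell(w_-)),\\ V_3-V_2&=(1-a-c)\ell-(a-c)g+\pi_2-\pi_3,\\ V_4-V_3&=c\,(g(w_+)-g).\end{aligned}$$
All three increase strictly in $w$. They vanish at $w_-$, $w_0$ and $w_+$ respectively, the second because $\Psi(w_0)=0$. So $V_r$ is the unique maximum on the $r$-th interval determined by these three points. The message probabilities therefore satisfy
$$(p_1,p_2,p_3,p_4)\to(a-c,\ c,\ c,\ 1-a-c).$$

*The mediator.* By default, the mediator recommends FDM after message 1 or 2, and FS after message 3 or 4. If both messages $r,r'$ lie in $\{2,3\}$, it instead recommends FDM to both users with probability $\theta_{rr'}$, and FS to both otherwise. Here
$$\theta_{23}=\theta_{32}=\frac12,\qquad \theta_{22}=\frac{p_2-p_3/2-\pi_2/\Lambda}{p_2},\qquad \theta_{33}=\frac{p_2/2-\pi_3/\Lambda}{p_3}.$$
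These numbers tend to $1/2$, so they are probabilities for large $\gamma$.

By construction, the sender of $r$ faces FDM with probability exactly
$$A_r=p_1+p_2-\pi_r/\Lambda .$$
Its actual probabilities $\tilde\sigma_r$ and $\tilde b_r$ converge to $\sigma_r$ and $b_r$. Up to a term that does not depend on $r$, its payoff from obeying is (16) with $\tilde\sigma_r,\tilde b_r$ in place of $\sigma_r,b_r$. Call this the *actual value* of $r$.

*Incentives.* For $w<2$, Lemma 1(a) shows that the actual values differ from (16) by $o(1)$, uniformly in $t$. For $w\ge2$ we have $g_t\le0$, so all nominal and actual values are at most 0. Such a type sends message 4, which is optimal.

It remains to rule out disobedience. We have $\tilde b_r=A_r$ for $r=1,2$, and $\tilde b_r=\tilde\sigma_r$ for $r=3,4$. In all cases, $\tilde b_r\ge\tilde\sigma_rA_r$. A user who ignores or reverses the recommendation therefore obtains probabilities with $b\le\sigma A_r\le\sigma(p_1+p_2)$. Its value is at most
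$$\sigma\left[(p_1+p_2)k_t-\ell_t\right],$$
which does not exceed the larger of the actual values of messages 1 and 4.

The profile is thus an $\epsilon$-equilibrium with $\epsilon\to0$. Its FDM probability tends to $(a-c)+c(1-c)+c^2=a$. ∎

### F. Proof of Proposition 7

FS is strictly dominant when $w>2$. By independence of the types, $b(t)\le P_j$. Every type can always play FS, so $b(t)k_t\ge\sigma(t)\ell_t$. For $w<2$ this gives
$$\sigma(t)\le\hat\sigma(t):=\min(1,P_jk_t/\ell_t),$$
and the upper bound follows.

For $w<2$ we have $k_t>\ell_t$, so $\hat\sigma(t)\ge P_j$. The referee recommends actions as follows:

- If both ratios are below 2, it recommends FDM to both users.
- It recommends FS to any user whose ratio is at least 2.
- If $W_i<2\le W_j$, it recommends FDM to user $i$ with probability $(\hat\sigma(T_i)-P_j)/(1-P_j)$, and FS otherwise.

Every type with $w<2$ then has $\sigma=\hat\sigma$ and $b=P_j$. Hence $bk_t\ge\sigma\ell_t$, and obeying an FDM recommendation is optimal. A user told to play FS either has $w\ge2$ or knows that its opponent plays FS, so obeying is again optimal. The limit (10) follows by bounded convergence. ∎

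### G. Proof of Proposition 8

*Properties of $\omega$.* On $(0,1]$ we have $\omega=N/k^2$, where $N=\ell'g+\ell/(2+w)$. Differentiating,
$$N'=\ell''g-\frac{\ell}{(2+w)^2},\qquad \ell''=\frac{2(1-2w^2)}{(1+w)^2(1+2w)^2}.$$
Thus $N'+N/(2+w)=g\,\big(\ell''+\ell'/(2+w)\big)$, which has the sign of $2+2w-w^2>0$. Moreover, $k$ decreases on $(0,1)$. On $(1,2)$, (2) gives $(2+w)k'\le1/15<k/8$. Consequently,
$$\frac{\omega'}{\omega}\ge-\frac1{2+w}\ \text{ on }(0,1),\qquad \frac{\omega'}{\omega}\ge-\frac{9/8}{2+w}\ \text{ on }(1,2). \tag{17}$$

On $(0,1/2]$ we have $\ell''g\ge\frac19\ln\frac85>\frac14\ln\frac98\ge\ell/(2+w)^2$, so $\omega$ increases strictly there. On $[1/2,1]$, both $\ell'$ and $1/(2+w)$ are at least $1/3$, so $\omega\ge1/(3k)$. Together with (8), this gives
$$\omega\ge\frac1{4\ln(9/5)}>0.425\quad\text{on }[1/2,2]. \tag{18}$$

*Case 2.* For Rayleigh fading with any $\rho\ge1/4$,
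$$-\frac{f'}{f}=\frac{2\rho}{1+\rho w}\ge\frac2{4+w}.$$
The last expression exceeds $1/(2+w)$ for $w>0$, and exceeds $(9/8)/(2+w)$ for $w>4/7$. By (17), $f/\omega$ decreases strictly on $(0,2)$.

It therefore suffices to find a solution of (4) with $0<w_i^*\le1$. The maps $G_i=F_i\circ\alpha^{-1}$ are continuous and increasing. Since $\rho_i\le1$, they satisfy $G_i(1/2)\le1/2$. Also, $G_i(a)/a\to\infty$ as $a\to0$. Hence $G_1\circ G_2$ has a fixed point in $(0,1/2]$, which gives the required solution.

*Case 1.* The nonzero solutions of (4) are given by $\psi(w^*)=\rho$, where $\psi(w)=\ell(w)/(w\,g(w))$. The bounds $\ell\le w^2/(1+2w)$ and $g\le(2-w)/(2+w)$ imply
$$\frac{\psi'}{\psi}\ge\frac{1-w}{w(1+w)}+\frac1{2-w}>0\quad\text{on }(0,2).$$
Thus $\psi$ increases from 0 to $\infty$, with $\psi(1)=1$. The root $w^*$ is unique, and $w^*\le1$ exactly when $\rho\le1$.

By Case 2, we may assume that $\rho<1/4$. At $w=2/9$ we have $\ell=\ln(121/117)$, $g=\ln(9/5)$ and $\ell'=36/143$. These give $\psi(2/9)>0.257$ and $\omega(2/9)<0.423$. Hence $w^*<2/9$.

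By (18) and the monotonicity of $\omega$ on $(0,1/2]$, we have $\omega<\omega(w^*)$ to the left of $w^*$ and $\omega>\omega(w^*)$ to its right. Since $f$ is decreasing, the crossing property holds with $s=f(w^*)/\omega(w^*)$.

*Case 3.* Here $w^*=1$ solves (4). With $\tau=4w/(1+w)^2\le1$, the density satisfies $f(w)/f(1)=\tau^m/w$.

For $1<w<2$, (17) gives $\omega'/\omega>-1/w$. Hence $\omega(w)/\omega(1)>1/w\ge f(w)/f(1)$.

For $0<w<1$, we use $k\ge k(1)$, $\omega(1)=1/(3k(1))$, (2), and $\alpha\le w^2/((1+2w)k(1))\le2w/3$. These give
$$\frac{\omega(w)}{\omega(1)}\le3(\ell'-\alpha k')\le\frac{w(7-w)}{(1+w)(1+2w)}<\frac{16w}{(1+w)^4}=\frac{\tau^2}{w}\le\frac{f(w)}{f(1)}.$$
The strict inequality is equivalent to $(7-w)(1+w)^3<16(1+2w)$. It holds because the left side is convex on $[0,1]$, is smaller than the right side at 0, and equals it at 1. The crossing property follows with $s=f(1)/\omega(1)$. ∎

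### H. Proof of Theorem 9

Appendix G shows that the nonzero silent point is unique. For $\rho\le1$, the claim follows from Proposition 8 and Theorem 5(a).

Let $\rho>1$. Then $w^*\in(1,2)$, and Theorem 6 gives $a^{\rm vol}>a^*$. For the upper bound, take $s=f(w^*)/\omega(w^*)$. Since $f(w)=\rho/(1+\rho w)^2\le1/(4w)$,
$$s\le\frac{(2+w^*)\,k(w^*)}{4w^*}\le\frac34\ln\frac95<0.45.$$
By (8),
$$\int_0^{w^*}\omega\,dw=a^*+\int_1^{w^*}g\kappa'\,dw\ge a^*-g(1)\big(\kappa(1)-\kappa(2)\big)>a^*-0.011.$$
Appendix G shows that $f/\omega$ is decreasing, so the integral in (9) equals $a^*-s\int_0^{w^*}\omega\,dw$. Every limit point therefore satisfies
$$a_i-a^*\le s\,(a_j-a^*)+0.011\,s,\qquad i=1,2.$$
Applying this to the larger of $a_1$ and $a_2$ gives
$$\max(a_1,a_2)-a^*\le\frac{0.011\,s}{1-s}\le0.009.$$
∎
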